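\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}(L)}
\newcommand{\Gp}{\mathcal{G}_+(L)}
\newcommand{\Dom}{\mathcal{K}}
\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cst}[1]{\langle #1\rangle}

\begin{document}

\title{Importance indices for $k$-ary games\\ without the linearity and efficiency axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ridaoui, Grabisch and Labreuche characterized an importance index for $k$-ary games by five axioms: linearity, null attribute, symmetry, invariance and efficiency. We show that, for two or more attributes, three qualitative consequences of these axioms determine the index up to a constant and an additive transformation. They are a conditional form of invariance, equal treatment of veto attributes, and an invariance property of the total importance. Neither linearity nor a formula for the total is assumed, and the attributes may have different numbers of levels. We also find all the solutions when the total is only required to depend on the diagonal increments of the game. With a slightly stronger equal treatment axiom, the characterization holds on the cone of monotone games. Conditional invariance is equivalent to the original invariance axiom for linear indices, but for $k\geq2$ it cannot be replaced by that axiom in our theorems.
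\end{abstract}

% ====================================================================
\section{Introduction}
\label{Sintro}

A preference model in MultiCriteria Decision Analysis (MCDA) is usually explained to its user by giving one number per attribute, called its importance. When the attributes have finitely many levels, the model is a multichoice or $k$-ary game \cite{HR,GL03}, and it need not be monotone. For two levels the usual answer is the Shapley value \cite{Shapley}. For more levels there are many candidates, and axioms are needed to choose among them.

Ridaoui, Grabisch and Labreuche \cite{RGL17} proposed an index $\phi^*$ which adds up, with suitable weights, the changes of utility caused by raising an attribute by one level. Their main theorem derives it from linearity, a null axiom, symmetry, an invariance axiom and a new efficiency axiom, for attributes having the same number of levels. Two of these requirements settle much of the answer in advance. Linearity excludes all the nonlinear ways of measuring a variation. Efficiency prescribes the sum of the indices by an explicit formula, although in MCDA there is no given amount to be shared.

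We prove that, up to normalization, both can be deduced. We assume that there are at least two attributes, with arbitrary finite numbers of levels, and we use three axioms. Each of them follows from the five axioms of \cite{RGL17}, and each only says that two quantities are equal in certain circumstances. Our results are the following.
\begin{itemize}
\item Conditional invariance, equal treatment of veto attributes and diagonal invariance hold if and only if $\phi_i=c+f(\phi_i^*)$ for all $i$, where $c$ is a constant and $f:\R\to\R$ is additive (Theorem~\ref{Tmain}). Fixing the total on the nonnegative multiples of a single game gives $\phi=\phi^*$. The theorem of \cite{RGL17} is a special case.
\item If the third axiom is relaxed, so that the total is an arbitrary function of the increments $v(x+1_N)-v(x)$, the solutions form an explicit family (Theorem~\ref{Tfamily}). For equal numbers of levels it contains both $\phi^*$ and the value of Grabisch and Lange \cite{GLa}. The relaxation adds no solution exactly when the top levels of the attributes are pairwise coprime.
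\item With equal treatment of perfect substitutes in place of veto attributes, the first characterization holds on the cone of monotone games (Theorem~\ref{Tmono}). This also characterizes the absolute version of the index.
\item Linearity cannot simply be deleted from the original list. For $k\geq 2$, the other four axioms have nonlinear solutions, even Lipschitz and monotone ones (Proposition~\ref{Psharp}).
\end{itemize}

Notation and the known theorem are in Section~\ref{Spre}. Section~\ref{Saim} motivates the new axioms, and Section~\ref{Saxiom} contains the characterizations. We discuss their meaning in Section~\ref{Sinter} and the literature in Section~\ref{Srela}.

% ====================================================================
\section{Preliminaries}
\label{Spre}

Let $N=\{1,\ldots,n\}$ be the set of attributes, with $n\geq2$. Attribute $i$ has the levels $L_i=\{0,\ldots,k_i\}$, with $k_i\geq1$, and $L=\times_{i\in N}L_i$ is the set of alternatives. Its bottom and top are $0_N$ and $k_N$. We speak of the \emph{homogeneous case} when all the $k_i$ are equal to some $k$. We write $1_S$ for the indicator vector of $S\subseteq N$, and $1_i$ for $1_{\{i\}}$. For $y\in L_{-i}=\times_{j\neq i}L_j$, the alternative $(y,\ell_i)$ is obtained by completing $y$ with level $\ell$ on attribute $i$.

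A \emph{game} is a function $v:L\to\R$ with $v(0_N)=0$. Any other function $v$ on $L$ stands for the game $v-v(0_N)$. The indicator function of $x\in L$ is $\delta_x$. The space of games is $\G$, and $\Gp$ is the cone of nondecreasing games, with no normalization of $v(k_N)$. The letter $\Dom$ denotes either of these two domains. An \emph{index} on $\Dom$ is any mapping $\phi:\Dom\to\R^N$, and its \emph{total} is $\bar\phi=\sum_{i\in N}\phi_i$. A function $f$ is \emph{additive} if $f(a+b)=f(a)+f(b)$ for all $a,b$. The Shapley value of a classical game $\mu$ on a set $T$ of $t$ players is
\[
\Sh_i(\mu)=\sum_{S\subseteq T\setminus i}\frac{|S|!\,(t-|S|-1)!}{t!}\big(\mu(S\cup i)-\mu(S)\big).
\]

We use two kinds of increments. An element $y\in L_{-i}$ is called a \emph{line} of attribute $i$. The \emph{profile} and the \emph{net variation} of $v$ on this line are
\[
\Delta_iv(y)=\big(v(y,(\ell+1)_i)-v(y,\ell_i)\big)_{0\leq\ell<k_i}\in\R^{k_i},
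\qquad V_iv(y)=v(y,k_i)-v(y,0_i).
\]
Thus $\Delta_iv$ is an array in $(\R^{k_i})^{L_{-i}}$. Let $P_i$ be the set of all such arrays if $\Dom=\G$, and the set of the nonnegative ones if $\Dom=\Gp$. The cyclic shift $\tau$ of $\R^{k_i}$ is given by $(\tau p)_\ell=p_{\ell-1}$, with indices modulo $k_i$. For an array $X$, we write $\tau X$ for the result of shifting the profiles of all the lines.

The elements of $Q=\times_{i\in N}\{0,\ldots,k_i-1\}$ are called \emph{cells}. The \emph{diagonal increments} of $v$ are
\[
Dv(x)=v(x+1_N)-v(x),\qquad x\in Q.
\]
For an integer vector $x$, let $\widehat x\in Q$ be obtained by reducing each $x_i$ modulo $k_i$, and put $x\oplus a=\widehat{x+a}$.

\begin{lemma}\label{Lreal}
\textup{(i)} Every $d\in\R^Q$ equals $Dv$ for some $v\in\G$.

\textup{(ii)} Let $w\in\G$, and suppose that $X$ and $X+\Delta_iw$ belong to $P_i$. Then there is $v\in\Dom$ with $\Delta_iv=X$ and $v+w\in\Dom$. In particular, $P_i=\{\Delta_iv\mid v\in\Dom\}$.
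\end{lemma}
\begin{proof}
For (i), let $v$ vanish on the alternatives having a zero coordinate, and put $v(x+1_N)=v(x)+d(x)$ recursively. For (ii), take
$v(y,\ell_i)=\sum_{m<\ell}X(y)_m+C\sum_{j\neq i}y_j$. If $C$ is large, both $v$ and $v+w$ are nondecreasing in every attribute $j\neq i$. \qed
\end{proof}

The axioms of Ridaoui, Grabisch and Labreuche are as follows.
\begin{quote}
\textbf{Linearity (L):} $\phi$ is linear.\\
\textbf{Null axiom (N):} If $\Delta_iv=0$, then $\phi_i(v)=0$.\\
\textbf{Symmetry (S)} (homogeneous case)\textbf{:} Permuting the attributes of $v$ permutes the coordinates of $\phi(v)$ accordingly.\\
\textbf{Invariance (I):} For each $i$, if $\Delta_iv=\tau\Delta_iw$, then $\phi_i(v)=\phi_i(w)$.\\
\textbf{Efficiency (E):} $\bar\phi(v)=\sum_{x\in Q}Dv(x)$ for every $v$.
\end{quote}
We have stated \ax{I} and \ax{E} as the same authors do in \cite[Sect.~4]{RGL18}. In \cite{RGL17}, \ax{E} is written for the games $\delta_x$, which is equivalent under \ax{L}. On the wording of \ax{I}, see Remark~\ref{Rwording}.

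For $y\in L_{-i}$, let $\alpha(y)$ be the number of $j\neq i$ with $y_j=0$, and $\kappa(y)$ the number of those with $y_j=k_j$. Define
\begin{equation}\label{Estar}
\phi^*_i(v)=\sum_{y\in L_{-i}}\pi(y)\,V_iv(y),
\qquad \pi(y)=\frac{\alpha(y)!\,\kappa(y)!}{(\alpha(y)+\kappa(y)+1)!}.
\end{equation}

\begin{theorem}[Ridaoui, Grabisch and Labreuche \cite{RGL17}]\label{Told}
In the homogeneous case, an index on $\G$ satisfying \ax{L}, \ax{N}, \ax{I}, \ax{S} and \ax{E} is equal to $\phi^*$.
\end{theorem}

Our proofs do not use this theorem. We do use the following identity, which is in \cite{RGL17,RGL18} for the homogeneous case and has the same proof in general.

\begin{lemma}\label{Lcell}
For $x\in Q$ and $S\subseteq N$, put $\mu_x(S)=v(x+1_S)-v(x)$. Then $\phi_i^*(v)=\sum_{x\in Q}\Sh_i(\mu_x)$.
\end{lemma}
\begin{proof}
An increment of attribute $i$ on the line $y$ occurs on the right once for each $S\subseteq N\setminus i$ that contains all $j$ with $y_j=k_j$ and no $j$ with $y_j=0$. Its weight is then $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$. These weights add up to $\int_0^1t^{\kappa(y)}(1-t)^{\alpha(y)}dt=\pi(y)$. \qed
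\end{proof}

% ====================================================================
\section{Weakening the axioms: what can be dispensed with?}
\label{Saim}

The idea behind \ax{I} is that a gain of utility counts in the same way wherever it occurs on the scale of the attribute. Take the comfort model of \cite{RGL17}, whose attributes are temperature, humidity and air velocity. Axiom \ax{I} says that the importance of temperature is unchanged if its increments are shifted by one level, at all humidities at once. The same reason applies if they are shifted at one given humidity only. This will be our first axiom.

It leaves room for many nonlinear indices. For example, in \eqref{Estar} one may replace $V_iv(y)$ by any $\ell^q$ norm of the profile, or by its largest entry, and one may replace the weighted sum over the lines by any other function.

Axiom \ax{E} contains a qualitative statement and a quantitative one. The first is that the joint importance of the attributes is determined by what happens when all of them are raised together. The second is that these effects have to be added, with equal weights. We retain only the first, so that the total could a priori be the maximum, the median or the variance of the diagonal increments. At the last step we also ask that it be unaffected by shifting them.

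From \ax{S} we retain one special case, which makes sense for unequal numbers of levels. Axioms \ax{L} and \ax{N} are dropped.

% ====================================================================
\section{Axiomatization}
\label{Saxiom}

As in \cite{Weber,RGL17}, each new axiom is followed by what it adds to the previous ones.

\subsection{From invariance to efficiency}

Fix $i\in N$. For $j\neq i$ and $b\in L_j$, let $\tau_{j,b}$ be the operator on arrays that applies $\tau$ on the lines $y$ with $y_j=b$ and leaves the other lines unchanged.

\begin{quote}
\textbf{Conditional invariance (CI):} For all $i\neq j$ and $b\in L_j$, if $\Delta_iv=\tau_{j,b}\Delta_iw$, then $\phi_i(v)=\phi_i(w)$.
\end{quote}
Here and below, the games in an axiom range over the domain of the index.

\begin{proposition}\label{Pmarg}
Let $\phi$ be an index on $\Dom$.
\begin{enumerate}
\item[\textup{(i)}] \ax{CI} implies \ax{I}.
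\item[\textup{(ii)}] Under \ax{I}, there are functions $\Phi_i:P_i\to\R$ such that $\phi_i(v)=\Phi_i(\Delta_iv)$.
\item[\textup{(iii)}] On $\G$, \ax{L} and \ax{I} imply \ax{CI} and \ax{N}.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For a fixed $j\neq i$, the shift $\tau$ is the product of the $\tau_{j,b}$, $b\in L_j$. All the intermediate arrays come from games in $\Dom$, by Lemma~\ref{Lreal}.

(ii) If $\Delta_iv=\Delta_iv'$, choose $w\in\Dom$ with $\tau\Delta_iw=\Delta_iv$. Then $\phi_i(v)=\phi_i(w)=\phi_i(v')$.

(iii) The function $\Phi_i$ is linear, which gives \ax{N}. Moreover $\Phi_i(X)=\Phi_i(\frac1{k_i}\sum_{m=0}^{k_i-1}\tau^mX)$, and this average is the same for $X$ and $\tau_{j,b}X$. \qed
\end{proof}

\begin{quote}
\textbf{Diagonal axiom (D):} If $Dv=Dw$, then $\bar\phi(v)=\bar\phi(w)$.
\end{quote}

The next proposition is the step at which additivity first appears. For $p\in\R^{k_i}$, let $\cst p$ be the array having the profile $p$ on every line.

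\begin{proposition}\label{Pcov}
Under \ax{I} and \ax{D} on $\Dom$, for every $i$ and every $p$ with $\cst p\in P_i$ there is a number $r_i(p)$ such that
\[
\Phi_i(X+\cst p)=\Phi_i(X)+r_i(p),\qquad\forall X\in P_i.
\]
The function $r_i$ is additive, and $r_i(\tau p)=r_i(p)$.
\end{proposition}
\begin{proof}
Put $R_p(X)=\Phi_i(X+\cst p)-\Phi_i(X)$ and $u_p(x)=\sum_{\ell<x_i}p_\ell$. Adding $u_p$ to a game $v\in\Dom$ gives a game in $\Dom$. It adds $\cst p$ to $\Delta_iv$ and does not change $\Delta_jv$ for $j\neq i$. By Proposition~\ref{Pmarg}(ii),
\[
R_p(\Delta_iv)=\bar\phi(v+u_p)-\bar\phi(v).
\]
If $Dw=0$ and $v,v+w\in\Dom$, then by \ax{D} the right-hand side is the same for $v$ and $v+w$. Lemma~\ref{Lreal}(ii) therefore gives
\begin{equation}\label{Ediag}
R_p(X+\Delta_iw)=R_p(X)\qquad\text{if } Dw=0\text{ and }X,\ X+\Delta_iw\in P_i.
\end{equation}
By \ax{I}, we also have
\begin{equation}\label{Eshift}
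R_{\tau p}(\tau X)=R_p(X).
\end{equation}

We claim that for each line $y$, none of the functions $R_p$ depends on the profile $X(y)$. We use downward induction on $\sum_{j\neq i}y_j$. Let $Y$ be the set, possibly empty, of the lines $y+m(1,\ldots,1)\in L_{-i}$ with $m\geq1$. The claim holds for the lines of $Y$ by the induction hypothesis.

Let $w$ be the indicator function of the set
\[
\{(y,0_i)+m1_N\mid m=0,1,\ldots\}\cap L.
\]
This diagonal cannot be extended downwards, because its first point has a zero coordinate. So for $x\in Q$ it contains $x$ if and only if it contains $x+1_N$, that is, $Dw=0$. The array $\Delta_iw$ has entries in $\{-1,0,1\}$. Its profile on the line $y$ is $(-1,0,\ldots,0)$, and it vanishes outside $Y\cup\{y\}$.

Take $X,X'\in P_i$ that differ only in entry $0$ of the line $y$, and write $X'(y)_0=X(y)_0-t$. Replace all the entries of both arrays on the lines of $Y$ by $|t|$. This changes neither $R_p(X)$ nor $R_p(X')$. Now $X+t\Delta_iw$ belongs to $P_i$ and agrees with $X'$ outside $Y$. By the induction hypothesis and \eqref{Ediag},
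\[
R_p(X')=R_p(X+t\Delta_iw)=R_p(X).
\]
Thus no $R_p$ depends on entry $0$ of the line $y$. As this holds for every $p$, repeated use of \eqref{Eshift} gives the same for the other entries of that line. The claim follows.

Since $P_i$ is a product set, each $R_p$ is a constant $r_i(p)$. Adding $\cst p$ and $\cst q$ successively shows that $r_i(p+q)=r_i(p)+r_i(q)$, and \eqref{Eshift} gives $r_i(\tau p)=r_i(p)$. \qed
\end{proof}

The conditional shifts now eliminate the intermediate levels of attribute $i$. In \cite[Prop.~4]{RGL17}, this is obtained from linearity.

\begin{proposition}\label{Pnet}
Under \ax{CI} and \ax{D} on $\G$, if $V_iv=V_iw$, then $\phi_i(v)=\phi_i(w)$.
\end{proposition}
\begin{proof}
Let $U$ be the set of arrays $W$ such that $\Phi_i(X+W)=\Phi_i(X)$ for all $X$. It is an additive group. If $W\in U$, then \ax{CI} gives
\[
\Phi_i(X+\tau_{j,b}W)=\Phi_i(\tau_{j,b}^{-1}X+W)=\Phi_i(\tau_{j,b}^{-1}X)=\Phi_i(X).
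\]
So $U$ is stable under $\tau_{j,b}$, and hence under $\tau_{j,b}-\id$.

Let $Z\subseteq\R^{k_i}$ be the space of vectors with zero sum. The only vectors fixed by $\tau$ are the constant ones, so $\tau-\id$ is a bijection of $Z$. Any $p\in Z$ can thus be written $\tau q-q$, and Proposition~\ref{Pcov} gives $r_i(p)=0$. Therefore $\cst p\in U$, and for each line $y$ the group $U$ contains
\[
\Big(\prod_{j\neq i}(\tau_{j,y_j}-\id)\Big)\cst p .
\]
This array has the profile $(\tau-\id)^{n-1}p$ on the line $y$ and vanishes on all other lines. That profile runs over $Z$ when $p$ does. Adding over the lines, we see that $U$ contains every array whose profiles lie in $Z$. The array $\Delta_iv-\Delta_iw$ is one of them. \qed
\end{proof}

To go further, we cut $L$ into Boolean cubes. For $z\in Q$, put $T(z)=\{i\in N\mid z_i=0\}$. For $S\subseteq T(z)$, let $z[S]$ be obtained from $z$ by raising each coordinate $i\in S$ from $0$ to $k_i$. The \emph{cube} of $z$ is
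\[
\{z[S]\mid S\subseteq T(z)\}=\{x\in L\mid\widehat x=z\},
\]
and the cubes partition $L$. A game $v$ induces on $T(z)$ the classical game $v_z(S)=v(z[S])-v(z)$.

Let $e_{z,S}$ be the indicator function of $\{z[A]\mid S\subseteq A\subseteq T(z)\}$. On the cube of $z$, these functions are the unanimity games and the constant $1$. Hence the $e_{z,S}$, with $z\in Q$ and $S\subseteq T(z)$, form a basis of $\R^L$. The two ends of a line of attribute $i$ have the form $z'[A]$ and $z'[A\cup i]$ for some $z'\in Q$, so
\begin{equation}\label{Enull}
V_ie_{z,S}=0\qquad\text{if }i\notin S.
\end{equation}

Let $\Omega$ be the set of orbits of the permutation $x\mapsto x\oplus1_N$ of $Q$. For $O\in\Omega$, put
\[
E_O(v)=\sum_{x\in O}Dv(x).
\]
If $x\in Q$ and $z=x\oplus1_N$, then $x+1_N=z[T(z)]$. Since $z$ runs over $O$ when $x$ does,
\begin{equation}\label{Eorbit}
E_O(v)=\sum_{z\in O}v(z[T(z)])-\sum_{x\in O}v(x)=\sum_{z\in O}v_z(T(z)).
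\end{equation}
We can now derive an efficiency formula, without any symmetry assumption.

\begin{proposition}\label{Ptotal}
Under \ax{CI} and \ax{D} on $\G$, there are unique additive functions $f_O:\R\to\R$, $O\in\Omega$, such that
\[
\bar\phi(v)=\bar\phi(0)+\sum_{O\in\Omega}f_O\big(E_O(v)\big),\qquad\forall v\in\G.
\]
\end{proposition}
\begin{proof}
The function $e_{z,\varnothing}$ is the indicator of the cube of $z$. So $De_{z,\varnothing}$ is the indicator of the predecessor of $z$ in its orbit, minus the indicator of $z$. These vectors span the subspace of $\R^Q$ on which all orbit sums vanish.

Suppose that $E_O(v)=E_O(v')$ for all $O$. Then $Dv'=D(v+w)$ for some linear combination $w$ of the $e_{z,\varnothing}$. By \ax{D}, \eqref{Enull} and Proposition~\ref{Pnet}, we get $\bar\phi(v')=\bar\phi(v+w)=\bar\phi(v)$. Hence $\bar\phi(v)=H((E_O(v))_{O\in\Omega})$ for a function $H$, which is uniquely defined on all of $\R^\Omega$ by Lemma~\ref{Lreal}(i).

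For each orbit $O$ and each attribute $i$, there is $z\in O$ with $z_i=0$. Choose one and put $a_{O,i}=e_{z,\{i\}}$. By \eqref{Eorbit}, $E_{O'}(a_{O,i})$ is $1$ for $O'=O$ and $0$ otherwise. Given $s,t\in\R^\Omega$, let $v=\sum_Os_Oa_{O,1}$ and $w=\sum_Ot_Oa_{O,2}$. By \eqref{Enull}, for every attribute $j$ at least one of $V_jv$ and $V_jw$ is zero. Proposition~\ref{Pnet} then gives
\[
\phi_j(v+w)+\phi_j(0)=\phi_j(v)+\phi_j(w).
\]
Summing over $j$ yields $H(s+t)+H(0)=H(s)+H(t)$. So $H-H(0)$ is additive, and the $f_O$ are its restrictions to the coordinate axes. \qed
\end{proof}

\subsection{The characterizations}

An attribute $i$ is a \emph{veto attribute} of $v$ if $v(x)=0$ whenever $x_i<k_i$.

\begin{quote}
\textbf{Equal treatment of veto attributes (V):} If $i$ and $j$ are veto attributes of $v$, then $\phi_i(v)=\phi_j(v)$.
\end{quote}
In the homogeneous case, exchanging two veto attributes leaves the game unchanged, so \ax{S} implies \ax{V}.

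For $O\in\Omega$, define the linear index
\begin{equation}\label{EphiO}
\phi^O_i(v)=\sum_{\substack{z\in O\\ z_i=0}}\Sh_i(v_z)
=\sum_{\substack{y\in L_{-i}\\ \widehat{(y,0_i)}\in O}}\pi(y)\,V_iv(y).
\end{equation}
To check the second equality, write $(y,0_i)=z[A]$ with $A\subseteq T(z)\setminus i$. Then $\kappa(y)=|A|$ and $\alpha(y)=|T(z)|-|A|-1$, so $\pi(y)$ is the Shapley weight of $A$. From \eqref{Estar}, \eqref{Eorbit} and the efficiency of the Shapley value, we obtain
\begin{equation}\label{Esums}
\sum_{O\in\Omega}\phi^O_i=\phi_i^*,\qquad\sum_{i\in N}\phi_i^O=E_O.
\end{equation}

\begin{theorem}\label{Tfamily}
Let $n\geq2$ and $k_1,\ldots,k_n\geq1$. An index $\phi$ on $\G$ satisfies \ax{CI}, \ax{V} and \ax{D} if and only if there are $c\in\R$ and additive functions $f_O:\R\to\R$ such that
\begin{equation}\label{Efamily}
\phi_i(v)=c+\sum_{O\in\Omega}f_O\big(\phi_i^O(v)\big),\qquad\forall v\in\G,\ \forall i\in N.
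\end{equation}
The constant $c$ and the functions $f_O$ are determined by the total $\bar\phi$.
\end{theorem}
\begin{proof}
Suppose that \eqref{Efamily} holds. Then $\phi_i(v)$ depends only on $V_iv$, which gives \ax{CI}. By \eqref{Esums}, the total is $nc+\sum_Of_O(E_O(v))$. This gives \ax{D} and, with Lemma~\ref{Lreal}(i), the last assertion.

Let $i$ and $j$ be veto attributes of $v$. If one of them is outside $T(z)$, then $v$ vanishes on the cube of $z$. If both are in $T(z)$, they are symmetric players of $v_z$. Hence $\phi_i^O(v)=\phi_j^O(v)$ for all $O$, which gives \ax{V}.

Conversely, assume the three axioms. All attributes are veto attributes of the zero game, so the $\phi_i(0)$ have a common value $c$. Take the $f_O$ from Proposition~\ref{Ptotal} and put
\[
\psi_i(v)=\phi_i(v)-c-\sum_{O\in\Omega}f_O\big(\phi_i^O(v)\big).
\]
Then $\psi$ satisfies \ax{V}, its total is zero, and $\psi_i(v)$ depends only on $V_iv$ by Proposition~\ref{Pnet}.

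We finish with the induction of Young \cite{Young}, applied to the number of nonzero coefficients in $v=\sum m_{z,S}e_{z,S}$. If there is none, then $\psi(v)=0$. Otherwise, let $J$ be the intersection of the sets $S$ occurring in the nonzero terms. If $i\notin J$, delete a nonzero term with $i\notin S$. By \eqref{Enull} this does not change $\psi_i$, so $\psi_i(v)=0$ by the induction hypothesis. The members of $J$ are veto attributes of $v$. The numbers $\psi_i(v)$, $i\in J$, are therefore equal. Their sum is zero, so they vanish too. \qed
\end{proof}

It remains to compare the orbits with each other. To do so, we apply the principle behind \ax{I} to the total.

\begin{quote}
\textbf{Diagonal invariance (DI):} If there is $a\in Q$ such that $Dv(x)=Dw(x\oplus a)$ for all $x\in Q$, then $\bar\phi(v)=\bar\phi(w)$.
\end{quote}
Clearly \ax{E} implies \ax{DI}, and \ax{D} is the case $a=0_N$. The following is our main result.

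\begin{theorem}\label{Tmain}
Let $n\geq2$ and $k_1,\ldots,k_n\geq1$. An index $\phi$ on $\G$ satisfies \ax{CI}, \ax{V} and \ax{DI} if and only if there are $c\in\R$ and an additive function $f:\R\to\R$ such that
\begin{equation}\label{Emain}
\phi_i(v)=c+f\big(\phi_i^*(v)\big)\qquad\text{for all $v$ and all $i$}.
\end{equation}
\end{theorem}
\begin{proof}
Assume the axioms, so that \eqref{Efamily} holds. For $x\in O$ and $t\in\R$, take a game whose diagonal increment is $t$ at $x$ and zero elsewhere (Lemma~\ref{Lreal}). Its total is $nc+f_O(t)$, and by \ax{DI} this does not depend on $x\in Q$. So all the $f_O$ are equal, and \eqref{Emain} follows from \eqref{Esums}.

Conversely, \eqref{Emain} is a special case of \eqref{Efamily}. Its total is $nc+f(\sum_{x\in Q}Dv(x))$, so \ax{DI} holds. \qed
\end{proof}

The axioms mention no origin and no unit for importance. Both can be fixed on the multiples of a single game.

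\begin{corollary}\label{Cnorm}
Let $\phi$ satisfy \ax{CI}, \ax{V} and \ax{DI} on $\G$.
\begin{enumerate}
\item[\textup{(i)}] If $\bar\phi(0)=0$ and $\bar\phi(t\delta_{k_N})\geq0$ for all $t\geq0$, then $\phi=\lambda\phi^*$ for some $\lambda\geq0$.
\item[\textup{(ii)}] If $\bar\phi(t\delta_{k_N})=t$ for all $t\geq0$, then $\phi=\phi^*$.
\end{enumerate}
In particular, $\phi^*$ is the only index on $\G$ satisfying \ax{CI}, \ax{V} and \ax{E}.
\end{corollary}
\begin{proof}
We have $\bar\phi(t\delta_{k_N})=nc+f(t)$. In both cases $c=0$, and $f$ is nonnegative on $[0,\infty)$. So $f$ is nondecreasing. Being linear over the rationals, it is linear. In case (ii) its slope is $1$. \qed
\end{proof}

Theorem~\ref{Told} follows, because \ax{L} and \ax{I} imply \ax{CI}, and \ax{S} implies \ax{V}. For some scales, even the shifts in \ax{DI} are unnecessary.

\begin{corollary}\label{Ccoprime}
Theorem~\ref{Tmain} remains true with \ax{D} in place of \ax{DI} if and only if $k_1,\ldots,k_n$ are pairwise coprime.
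\end{corollary}
\begin{proof}
By the uniqueness in Theorem~\ref{Tfamily}, the families \eqref{Efamily} and \eqref{Emain} coincide if and only if $|\Omega|=1$. Every orbit has $\mathrm{lcm}(k_1,\ldots,k_n)$ elements, while $|Q|=k_1\cdots k_n$. \qed
\end{proof}

\subsection{Monotone games and the absolute index}

One may be willing to accept the axioms for monotone models only. On that domain we use a slightly stronger equal treatment axiom. Attributes $i$ and $j$ are \emph{perfect substitutes} in $v$ if $v(x+1_i)=v(x+1_j)$ whenever $x_i<k_i$ and $x_j<k_j$.

\begin{quote}
\textbf{Equal treatment of substitutes (ET):} If $i$ and $j$ are perfect substitutes in $v$, then $\phi_i(v)=\phi_j(v)$.
\end{quote}
Two veto attributes are perfect substitutes, so \ax{ET} implies \ax{V}. A game with perfect substitutes $i,j$ depends on them only through $x_i+x_j$, so in the homogeneous case \ax{S} still implies \ax{ET}.

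\begin{theorem}\label{Tmono}
Let $n\geq2$ and $k_1,\ldots,k_n\geq1$. An index on $\Gp$ satisfies \ax{CI}, \ax{ET} and \ax{DI} if and only if it has the form \eqref{Emain} on $\Gp$.
\end{theorem}
\begin{proof}
Perfect substitutes are symmetric players in each game $\mu_x$ of Lemma~\ref{Lcell}. So \eqref{Emain} satisfies \ax{ET}. It satisfies the other two axioms by Theorem~\ref{Tmain}.

Conversely, let $h(x)=\sum_{j\in N}x_j$. All entries of $\Delta_ih$ are equal to $1$. By Proposition~\ref{Pcov}, there are additive functions $\rho_i$ on $[0,\infty)$ such that
\begin{equation}\label{Erho}
\phi_i(v+th)=\phi_i(v)+\rho_i(t),\qquad v\in\Gp,\ t\geq0.
\end{equation}
Axiom \ax{ET}, applied to $0$ and to $th$, shows that $\rho_i=\rho$ does not depend on $i$. For any $v\in\G$, choose $t\geq 0$ so large that $v+th$ is monotone, and put
\[
\widetilde\phi_i(v)=\phi_i(v+th)-\rho(t).
\]
By \eqref{Erho} and the additivity of $\rho$, this does not depend on $t$, and $\widetilde\phi$ extends $\phi$.

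The arrays $\Delta_ih$ and $Dh$ are constant. Adding the same $th$ to two games therefore preserves the premises of \ax{CI} and \ax{DI}, so $\widetilde\phi$ satisfies both axioms on $\G$. If $i$ and $j$ are veto attributes of $v$, they are perfect substitutes in $v+th$, so $\widetilde\phi$ satisfies \ax{V}. Theorem~\ref{Tmain} now applies to $\widetilde\phi$. \qed
\end{proof}

The normalizations of Corollary~\ref{Cnorm} involve only monotone games, so they apply here too. We also obtain the absolute version of the index (see \cite{GLR19}),
\[
\phi_i^{\mathrm{abs}}(v)=\sum_{y\in L_{-i}}\pi(y)\,\|\Delta_iv(y)\|_1 .
\]

\begin{quote}
\textbf{Absolute value axiom (A):} If $\Delta_iv$ and $\Delta_iw$ have the same absolute value entry by entry, then $\phi_i(v)=\phi_i(w)$.
\end{quote}

\begin{corollary}\label{Cabs}
An index on $\G$ satisfies \ax{A}, and its restriction to $\Gp$ satisfies \ax{CI}, \ax{ET} and \ax{DI}, if and only if $\phi_i=c+f(\phi_i^{\mathrm{abs}})$ for all $i$, with $c\in\R$ and $f$ additive.
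\end{corollary}
\begin{proof}
The index $\phi^{\mathrm{abs}}$ satisfies \ax{A} and agrees with $\phi^*$ on $\Gp$, which gives one implication. For the other, given $v$ and $i$, choose by Lemma~\ref{Lreal} a game $w\in\Gp$ with $\Delta_iw=|\Delta_iv|$. By \ax{A} and Theorem~\ref{Tmono},
$\phi_i(v)=\phi_i(w)=c+f(\phi_i^*(w))=c+f(\phi_i^{\mathrm{abs}}(v))$. \qed
\end{proof}

\subsection{Independence and sharpness}

The three axioms of Theorem~\ref{Tfamily} are independent, and so are those of Theorem~\ref{Tmain}.
\begin{itemize}
\item The index $\phi_i(v)=\frac1n\sum_{x\in Q}Dv(x)$ satisfies \ax{V} and \ax{E}. It violates \ax{CI}, since the game $v(x)=x_1$ has $\Delta_2v=0$ and $\phi_2(v)\neq\phi_2(0)$.
\item In $\phi_i^*(v)=\sum_{z:z_i=0}\Sh_i(v_z)$, replace $\Sh_i(v_z)$ by the marginal contribution of $i$ to $\{j\in T(z)\mid j<i\}$ in $v_z$. The result satisfies \ax{CI} and \ax{E}. It violates \ax{V} on $\delta_{k_N}$.
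\item The index $\phi_i=(\phi_i^*)^3$ satisfies \ax{CI} and \ax{V}. It is not of the form \eqref{Efamily}, as $\phi_i(t\delta_{k_N})=(t/n)^3$. So it violates \ax{D}.
\end{itemize}

Axiom \ax{CI} conditions the shift on a single other attribute, and \ax{I} conditions it on none. We show that this condition cannot be removed, even if the other axioms are restored to their original strength.

\begin{proposition}\label{Psharp}
In the homogeneous case with $n\geq2$ and $k\geq2$, there is an index $\phi$ on $\G$ that satisfies \ax{N}, \ax{I}, \ax{S} and \ax{E} and differs from $\phi^*$ on a monotone game. It can be chosen Lipschitz and positively homogeneous, with $\phi_i(v)$ nondecreasing in every entry of $\Delta_iv$.
\end{proposition}
\begin{proof}
For $i\neq j$ and $0\leq a,b<k$, put $x=a1_i+b1_j$ and
\[
M_v^{ij}(a,b)=v(x+1_i+1_j)-v(x+1_i)-v(x+1_j)+v(x).
\]
The matrix $M_v^{ji}$ is the transpose of $M_v^{ij}$. For $\varepsilon>0$, define
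\[
g_{ij}(v)=\max_a\Big|\sum_bM_v^{ij}(a,b)\Big|,\qquad
\phi_i=\phi_i^*+\varepsilon\sum_{j\neq i}(g_{ij}-g_{ji}).
\]
The construction commutes with permutations of $N$, and the added terms sum to zero over $i$. This gives \ax{S} and \ax{E}. The matrix $M_v^{ij}$ is a linear function of $\Delta_iv$, which gives \ax{N}. Applying $\tau$ to $\Delta_iv$ permutes the rows of this matrix. It therefore permutes the row sums and preserves the column sums, so $g_{ij}$ and $g_{ji}$ are unchanged. This gives \ax{I}.

The added term in $\phi_i$ is a Lipschitz and positively homogeneous function of $\Delta_iv$, and every entry of $\Delta_iv$ has a positive coefficient in $\phi_i^*$. So $\phi_i$ is nondecreasing in these entries when $\varepsilon$ is small.

Finally, let $v(x)=x_2$ if $x_1=k$, and $v(x)=0$ otherwise. Then $g_{12}(v)=k$, $g_{21}(v)=1$, and $M_v^{1j}=0$ for $j\geq3$. Hence $\phi_1(v)-\phi_1^*(v)=\varepsilon(k-1)\neq0$. \qed
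\end{proof}

The only index of the form \eqref{Efamily} that satisfies \ax{E} is $\phi^*$, and the same holds for \eqref{Emain} on $\Gp$. So for $k\geq 2$, each of Theorems~\ref{Tfamily}, \ref{Tmain} and \ref{Tmono} fails with \ax{I} in place of \ax{CI}.

\begin{remark}\label{Rwording}
In \cite{RGL17}, the premise of \ax{I} is printed as holding for all attributes simultaneously. It has to be read for one attribute at a time, as in \cite{RGL18}. Indeed, let $n=2$, $k\geq2$ and
\[
\psi_1(v)=-\psi_2(v)=M_v^{12}(0,1)-M_v^{12}(1,0).
\]
If the premise holds for both attributes, then $M_v^{12}(a,b)=M_w^{12}(a-1,b)=M_w^{12}(a,b-1)$, with indices modulo $k$. Both matrices then depend only on $a+b$ modulo $k$, so $\psi(v)=\psi(w)=0$. Thus $\phi^*+\psi$ satisfies the simultaneous version, together with \ax{L}, \ax{N}, \ax{S} and \ax{E}, and it differs from $\phi^*$.
\end{remark}

% ====================================================================
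\section{Interpretation}
\label{Sinter}

Axiom \ax{E} gives the same weight to all cells. A decision maker who meets some alternatives more often than others might prefer a total of the form
\begin{equation}\label{Eweighted}
\bar\phi(v)=\sum_{x\in Q}\lambda(x)\,Dv(x).
\end{equation}
The orbits describe exactly how much freedom there is in the choice of $\lambda$.

\begin{corollary}\label{Cweights}
Let $\lambda:Q\to\R$. An index on $\G$ satisfying \ax{CI} and \eqref{Eweighted} exists if and only if $\lambda$ is constant on every orbit. In that case exactly one such index satisfies \ax{V}, namely
\[
\phi_i(v)=\sum_{y\in L_{-i}}\lambda\big(\widehat{(y,0_i)}\big)\,\pi(y)\,V_iv(y).
\]
\end{corollary}
\begin{proof}
Equation \eqref{Eweighted} implies \ax{D} and $\bar\phi(0)=0$. Apply Proposition~\ref{Ptotal} to a game whose diagonal increment is $t$ at $x\in O$ and zero elsewhere. This gives $f_O(t)=\lambda(x)t$, so $\lambda$ is constant on $O$. The rest follows from Theorem~\ref{Tfamily}, \eqref{EphiO} and \eqref{Esums}. \qed
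\end{proof}

\begin{example}
For $k_1=k_2=2$, the orbits are $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$. If their weights are $\lambda_0$ and $\lambda_1$, then
\[
\phi_1(v)=\frac{\lambda_0}{2}\big(v(2,0)-v(0,0)+v(2,2)-v(0,2)\big)+\lambda_1\big(v(2,1)-v(0,1)\big).
\]
One may thus choose how much the middle level of attribute $2$ counts, compared with its extreme levels. For $k_1=2$ and $k_2=3$ there is only one orbit, and no such choice is left.
\end{example}

Our results also explain why $\phi^*$ does not see interior peaks, a point raised at the end of \cite{RGL17}. If $0<x_i<k_i$, then $V_i\delta_x=0$. By Proposition~\ref{Pnet}, every index satisfying \ax{CI} and \ax{D} on $\G$ has $\phi_i(\delta_x)=\phi_i(0)$. Giving up linearity and symmetry is therefore not enough to detect such peaks. The absolute index detects them and satisfies \ax{CI}, so when some $k_i\geq2$ it must violate \ax{D} on $\G$.

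% ====================================================================
\section{Related works}
\label{Srela}

The index $\phi^*$, the axioms \ax{I} and \ax{E}, and the decomposition of Lemma~\ref{Lcell} are due to Ridaoui, Grabisch and Labreuche \cite{RGL17}. They extended the same axiom system to interaction indices in \cite{RGL18}. In \cite{GLR19} they gave several axiomatizations of the signed and absolute indices, and treated continuous attributes. We are not aware of an earlier characterization of $\phi^*$ that does without linearity.

Young \cite{Young} removed additivity from Shapley's theorem. He showed that an efficient and symmetric value, in which each payoff depends only on the player's own marginal contributions, is the Shapley value. For $k=1$, both \ax{I} and \ax{CI} reduce to this last condition, and the last step of Theorem~\ref{Tfamily} is his argument. Proposition~\ref{Psharp} shows that the direct analogue of his theorem is false for $k\geq2$, even when \ax{I} is assumed. Propositions~\ref{Pcov}, \ref{Pnet} and \ref{Ptotal} supply what is missing, including the efficiency that Young assumes. Axiom \ax{V} adapts the necessary player axioms of van den Brink and Gilles \cite{BG} and of B\'eal and Navarro \cite{BN}.

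The idea of replacing efficiency by a qualitative condition is also known for classical games. Einy and Haimanko \cite{EH} characterize the Shapley--Shubik index with a gain-loss axiom, together with transfer, symmetry and dummy axioms. Casajus \cite{Casajus} obtains the Shapley value from gain-loss, differential marginality and the dummy axiom, and thus uses neither efficiency nor additivity. In that setting there is only one cell, so the question of how to aggregate several diagonal increments does not arise.

Other values for multichoice games \cite{HR,KSZ,PZ,GLa,LT} distribute the worth $v(k_N)$. One of them belongs to our family. In the homogeneous case, let $O_0=\{\ell1_N\mid0\leq\ell<k\}$. Then $E_{O_0}(v)=v(k_N)$, and \eqref{EphiO} becomes
\[
\phi_i^{O_0}(v)=\sum_{y\in\{0,k\}^{N\setminus i}}\frac{\kappa(y)!\,(n-\kappa(y)-1)!}{n!}\,V_iv(y).
\]
This is the value of Grabisch and Lange \cite{GLa}. By Corollary~\ref{Cweights}, it is the only index on $\G$ satisfying \ax{CI}, \ax{V} and $\bar\phi(v)=v(k_N)$. It gives weight to one orbit, whereas $\phi^*$ gives the same weight to all of them.

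% ====================================================================
\section{Conclusion}

For two or more attributes with arbitrary finite scales, two shift invariances and the equal treatment of veto attributes determine $\phi^*$ up to a constant and an additive transformation. After normalization on the multiples of one game, linearity, the null axiom and the efficiency formula are all consequences.

Two questions are left open. Our proofs on monotone games use games of arbitrarily large worth, so they do not cover capacities normalized by $v(k_N)=1$. We also do not know which indices appear if \ax{D} is weakened to a gain-loss condition, stating that between two games with the same diagonal increments no attribute gains importance unless another loses some.

\begin{thebibliography}{17}

\bibitem{BN}
S.~B\'eal and F.~Navarro.
Necessary versus equal players in axiomatic studies.
\emph{Operations Research Letters}, 48:385--391, 2020.

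\bibitem{BG}
R.~van den Brink and R.~P. Gilles.
Axiomatizations of the conjunctive permission value for games with permission structures.
\emph{Games and Economic Behavior}, 12:113--126, 1996.

\bibitem{Casajus}
A.~Casajus.
The Shapley value without efficiency and additivity.
\emph{Mathematical Social Sciences}, 68:1--4, 2014.

\bibitem{EH}
E.~Einy and O.~Haimanko.
Characterization of the Shapley--Shubik power index without the efficiency axiom.
\emph{Games and Economic Behavior}, 73(2):615--621, 2011.

\bibitem{GL03}
M.~Grabisch and C.~Labreuche.
Capacities on lattices and $k$-ary capacities.
In \emph{Proc. EUSFLAT 2003}, pages 304--307, Zittau, 2003.

\bibitem{GLR19}
M.~Grabisch, C.~Labreuche, and M.~Ridaoui.
On importance indices in multicriteria decision making.
\emph{European Journal of Operational Research}, 277(1):269--283, 2019.

\bibitem{GLa}
M.~Grabisch and F.~Lange.
Games on lattices, multichoice games and the Shapley value: a new approach.
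\emph{Mathematical Methods of Operations Research}, 65(1):153--167, 2007.

\bibitem{HR}
C.~R. Hsiao and T.~E.~S. Raghavan.
Shapley value for multichoice cooperative games, I.
\emph{Games and Economic Behavior}, 5:240--256, 1993.

\bibitem{KSZ}
F.~Klijn, M.~Slikker, and J.~Zarzuelo.
Characterizations of a multi-choice value.
\emph{International Journal of Game Theory}, 28(4):521--532, 1999.

\bibitem{LT}
D.~Lowing and K.~Techer.
Marginalism, egalitarianism and efficiency in multi-choice games.
\emph{Social Choice and Welfare}, 2022. doi:10.1007/s00355-022-01412-8.

\bibitem{PZ}
H.~Peters and H.~Zank.
The egalitarian solution for multichoice games.
\emph{Annals of Operations Research}, 137(1):399--409, 2005.

\bibitem{RGL17}
M.~Ridaoui, M.~Grabisch, and C.~Labreuche.
Axiomatization of an importance index for $k$-ary games.
arXiv:1704.02264, 2017.

\bibitem{RGL18}
M.~Ridaoui, M.~Grabisch, and C.~Labreuche.
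An interaction index for multichoice games.
arXiv:1803.07541, 2018.

\bibitem{Shapley}
L.~S. Shapley.
A value for $n$-person games.
In H.~W. Kuhn and A.~W. Tucker, editors, \emph{Contributions to the Theory of Games, Vol.~II}, pages 307--317. Princeton University Press, 1953.

\bibitem{Weber}
R.~J. Weber.
Probabilistic values for games.
In A.~E. Roth, editor, \emph{The Shapley Value: Essays in Honor of Lloyd S. Shapley}, pages 101--120. Cambridge University Press, 1988.

\bibitem{Young}
H.~P. Young.
Monotonic solutions of cooperative games.
\emph{International Journal of Game Theory}, 14:65--72, 1985.

\end{thebibliography}

\end{document}
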